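# A Short Proof of Lyapunov Stability for LS-OGD under Multimodal Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal learner deployed on drifting data has to keep adapting without becoming unstable. Pan, Zhu, Cole, Wilson and Woodard proposed the LS-OGD controller for this task. Their main theorem states that its prediction error is uniformly ultimately bounded under bounded drift. This paper proves the theorem directly from their error recursion with one triangle inequality, using the distance from the error to an interval as the Lyapunov function. The proof uses none of their lemmas and gives an explicit radius and a geometric rate. We also treat the accompanying claim that the error vanishes when the drift does. That claim is false without a further condition. We give the necessary and sufficient condition, and verify it for the LS-OGD controller when the gains are small and the Taylor remainder vanishes with the error.

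## 1 Introduction

A multimodal model draws one prediction from several input streams, for instance an article and its photograph [1]. After deployment, the distribution of any stream may change. This phenomenon, called concept drift [5], forces the model to keep learning and raises the question of whether its error stays under control.

Pan et al. [10] study this question for LS-OGD, an online gradient method whose learning rate and fusion weight are set by a feedback controller. Their Theorem 1 asserts that the error is uniformly ultimately bounded (UUB). The proof follows the squared error, which causes three difficulties. (1) **Cross terms:** Squaring a five-term recursion produces many products, and a separate lemma is needed to sort them. (2) **Invariance:** In discrete time, a decrease outside a ball does not stop the error from jumping out of that ball. (3) **Recovery:** Terms that are small but do not tend to zero cannot be dropped when proving convergence.

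This paper avoids all three by never squaring the error. Its contributions are:

**A One-Inequality Proof:** The amount by which the error exceeds a suitable radius shrinks by a fixed factor at every step. Boundedness, invariance, the entry time and the limiting error all follow from this fact (Lemma 1 and Theorem 1).

**The Theorem at Full Strength:** Theorem 1 needs neither the increment inequality nor the small adaptation gains assumed in [10]. If that inequality is instead taken as the hypothesis on otherwise arbitrary dynamics, the same argument applies (Proposition 1).

**Exact Recovery:** We determine when the error converges to zero. We also prove that a small fusion gain makes the fusion weight stop moving once the drift fades (Theorem 2).

## 2 Related Work

**Tracking by Contraction:** We know of no other proof of the theorem of [10]. The closest short arguments concern gradient descent on time-varying, smooth, strongly convex losses [8, 9] and the tracking of fixed points [2]. They first establish that the update contracts, and then accumulate the disturbances. Madden, Becker and Dall'Anese [8, Theorems 3.1 and 3.2] obtain the sharp radius, drift divided by step size times curvature, for a constant step. Our radius has the same form, and our proof belongs to this family. It needs less machinery because contraction for a scalar error follows from a single division, and because we subtract the radius before iterating. No convexity lemma or series is required, and an adaptive step size adds no work.

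Subtracting the fixed point of an affine recursion is a classical device, and we claim no credit for it. See Polyak's lemmas on numerical sequences [12, Section 2.2], and the bound of the same shape in [13, Remark 3.2].

**Lyapunov Methods and Dead Zones:** The general route to ultimate bounds is input-to-state stability [6], recently applied to optimization algorithms in [4]. It proceeds through a dissipation inequality and comparison functions, neither of which Theorem 1 needs. Switching adaptation off at small errors is the dead-zone idea of robust adaptive control [3, 11]. Theorem 2 rests on the observation that the LS-OGD drift detector already has a dead zone. No cited result is used in our proofs.

## 3 Preliminary and Problem Formulation

**Error Dynamics:** Let $e_t\in\mathbb R$ be the prediction error, $\eta_t$ the learning rate, $\alpha_t\in[0,1]$ the fusion weight and $\delta_t$ the drift. The dynamics $e_{t+1}=F(e_t,\alpha_t,\eta_t;\delta_t)$ are specified in [10, Appendix D.1] as

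$$
e_{t+1}=e_t-\eta_t\,g(e_t,\alpha_t)+w_t,\qquad w_t=\delta_t+r_t+\rho_t,\qquad t\ge t_0. \tag{1}
$$

Here $g$ is the gradient term, $r_t$ is a Taylor remainder, and $\rho_t$ is the effect of the fusion step $\Delta\alpha_t=\alpha_{t+1}-\alpha_t$.

**Adaptation Controller:** The controller [10, Algorithm 2] clamps the learning rate and takes bounded fusion steps:

$$
0<\eta_{\min}\le\eta_t\le\eta_{\max},\qquad |\Delta\alpha_t|\le\Delta\alpha_{\max}. \tag{2}
$$

It moves the logit of $\alpha_t$ by at most the gain $k_\alpha$, so one may take $\Delta\alpha_{\max}=k_\alpha/4$. Theorem 1 uses nothing else about the controller.

**Stability Notion:** The error is UUB with initial radius $B_0$ and ultimate bound $\varepsilon_B$ if there are constants $C$ and $T$ with the following property. Every trajectory with $|e_{t_0}|<B_0$ satisfies $|e_t|\le C$ for $t\ge t_0$ and $|e_t|\le\varepsilon_B$ for $t\ge t_0+T$. The constants must not depend on $t_0$ or on the trajectory [7].

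**Lyapunov Function:** Write $x_+=\max(x,0)$. For $R\ge0$, we use the distance from $e_t$ to $[-R,R]$:

$$
U_R(t)=\big(|e_t|-R\big)_+ .
$$

## 4 Main Results

This section states the results. Their proofs are in Appendix B, and the whole proof of the main theorem is B.1 and B.2.

### 4.1 Axioms and System Properties

Axioms 2 and 3 of [10] are stated in words. We use the quantitative form that they are given in [10, Appendix D.1].

**Axiom 1 (Bounded Drift)** $|\delta_t|\le\delta_{\max}$ for all $t$.

**Axiom 2 (Effective Learning)** There are constants $0<\ell_1\le\ell_2$ such that $e\,g(e,\alpha)\ge\ell_1e^2$ and $|g(e,\alpha)|\le\ell_2|e|$.

**Axiom 3 (Bounded Remainders)** There are constants $c_r,c_\alpha\ge0$ such that $|r_t|\le c_r\eta_t^2$ and $|\rho_t|\le c_\alpha|\Delta\alpha_t|$.

The proof in [10] takes $\eta_{\max}$ as small as it needs. For Lemma 1 and Theorems 1 and 2, we assume (1), (2), Axioms 1–3 and

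$$
\eta_{\max}\le 1/\ell_2 .
$$

Set $q=1-\ell_1\eta_{\min}\in[0,1)$.

### 4.2 Evolution of the Lyapunov Function

**Lemma 1 (Contraction of the Excess Error)** If $|w_t|\le\ell_1\eta_tR$, then $U_R(t+1)\le q\,U_R(t)$.

The reason is that $|e_{t+1}|$ is at most a weighted average of $|e_t|$ and $R$. The lemma holds both inside and outside $[-R,R]$, so it gives invariance and attraction together.

### 4.3 Stability and Error Convergence under Bounded Drift

**Theorem 1 (Lyapunov Stability under Bounded Drift)** Let

$$
R_*=\frac{\delta_{\max}+c_\alpha\Delta\alpha_{\max}}{\ell_1\eta_{\min}}+\frac{c_r\eta_{\max}}{\ell_1}.
$$

(i) For all $t\ge t_0$,

$$
|e_t|\le R_*+q^{\,t-t_0}\big(|e_{t_0}|-R_*\big)_+ . \tag{3}
$$

Hence the error is UUB for every $B_0>0$ and every $\varepsilon_B>R_*$.

(ii) The limiting error satisfies

$$
\limsup_{t\to\infty}|e_t|\le\limsup_{t\to\infty}\frac{|w_t|}{\ell_1\eta_t}.
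$$

(iii) Suppose $\delta_t\to0$. Then $e_t\to0$ if and only if $r_t+\rho_t\to0$.

Part (i) is the conclusion of [10, Theorem 1], with an arbitrary initial radius and explicit constants. When the drift fades, part (ii) removes $\delta_{\max}$ from the radius. What remains can be made arbitrarily small by choosing first the learning-rate range and then $k_\alpha$.

Part (iii) is the exact form of the recovery claim. The argument in [10, Appendix D.4] discards the remainder and fusion terms, and (iii) shows that its conclusion holds precisely when their sum tends to zero. Example 2 shows that this can fail under the hypotheses of [10].

The statement in [10] also lists as a hypothesis that $V(t)=\frac12e_t^2$ satisfies

$$
V(t+1)-V(t)\le-\gamma_1\eta_te_t^2+\gamma_2\eta_t|e_t||\delta_t|+\gamma_3\eta_t^2\big(\mathcal G_t+\delta_t^2\big)+c\,|\Delta\alpha_t|, \tag{4}
$$

with positive constants $\gamma_1,\gamma_2,\gamma_3,c$. The proof there uses that $\mathcal G_t$ grows at most quadratically in $e_t$. Theorem 1 does without (4). The next result covers the other reading, in which (4) is all that is known about $F$.

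**Proposition 1 (Stability for Arbitrary Dynamics)** Assume only (2), (4) and Axiom 1, with $\mathcal G_t\le Ge_t^2+n_t$ for a constant $G>0$ and numbers $0\le n_t\le n_{\max}$. Suppose

$$
\eta_{\max}\le\min\{1/\gamma_1,\ \gamma_1/(4\gamma_3G)\}.
$$

Then there is an $\varepsilon_B$ for which the error is UUB for every $B_0>0$. If $\delta_t$, $n_t$ and $\Delta\alpha_t$ tend to zero, so does $e_t$.

The particular term defined in [10] is

$$
\mathcal G_t=g^2+gu_t+u_t^2,\qquad g=g(e_t,\alpha_t),\quad u_t=(r_t+\rho_t)/\eta_t . \tag{5}
$$

Under (2) and Axioms 2 and 3, it meets the growth condition with $G=\frac32\ell_2^2$ and $n_t=\frac32u_t^2$.

### 4.4 Settling of the Fusion Weight

For LS-OGD, the fusion steps need not be assumed to vanish. Algorithm 2 of [10] changes $\alpha_t$ only when recent mean accuracy is more than a threshold $\tau>0$ below past mean accuracy. The monitored error is one minus accuracy [10, Appendix E.3]. Since past accuracy is at most $1$, a change requires the recent mean error to exceed $\tau$. With $W$ the length of the recent window, this gives

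$$
\Delta\alpha_t=0\quad\text{whenever } |e_s|\le\tau \text{ for all } t-W<s\le t. \tag{6}
$$

**Theorem 2 (Exact Recovery under Small Gains)** Suppose in addition that (6) holds, that $|r_t|\le c_r\eta_t^2|e_t|$, and that

$$
2c_r\eta_{\max}\le\ell_1,\qquad 2c_\alpha\Delta\alpha_{\max}<\ell_1\eta_{\min}\tau .
$$

If $\delta_t\to0$, then $\alpha_t$ is eventually constant and $e_t\to0$.

Small fusion steps cannot keep the error above the detection threshold, so the detector eventually stops firing. The condition on $r_t$ says that a step taken at zero error leaves no remainder. Remark 1 checks it for an exact gradient step.

## 5 Examples

Both examples take $g(e,\alpha)=e$, $\ell_1=\ell_2=1$, $e_{t_0}=0$, a constant rate $\eta\le\frac12$ and a constant fusion weight. The constants that [10] assigns to (4) are then $\gamma_1=\gamma_2=\gamma_3=1$.

**Example 1 (The Radius Is Attained)** Let $\delta_t=\delta_{\max}>0$, $c_r=c_\alpha=0$ and $\eta_{\min}=\eta$. Then $e_{t+1}=(1-\eta)e_t+\delta_{\max}$, so $e_t\to\delta_{\max}/\eta=R_*$. At the first step, (4) with these constants would read $\frac12\delta_{\max}^2\le\eta^2\delta_{\max}^2$, which is false. Thus (4), with the constants of [10], does not follow from (1).

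**Example 2 (Recovery Needs a Condition)** Let $\delta_t=\rho_t=0$ and $\eta^2\le\tau$, and take the Lipschitz remainder

$$
r_t=\operatorname{clip}_{[-\eta^2,\eta^2]}\big(\eta^2-(2-\eta)e_t\big).
$$

Axioms 1–3 hold, and the error runs through $0,\eta^2,0,\eta^2,\dots$. The detector never fires, whatever the gains.

Inequality (4) also holds, with $\mathcal G_t$ as in (5). At $e_t=0$ it reads $\frac12\eta^4\le\eta^4$. At $e_t=\eta^2$ its left side is $-\frac12\eta^4$, and its right side is at least $-\eta^5\ge-\frac12\eta^4$ because $\mathcal G_t\ge0$. There is no drift, yet the error does not converge.

## 6 Conclusion

The stability of LS-OGD follows from one fact: each step shrinks the distance from the error to a fixed interval. This gives the main theorem of [10] with an explicit radius and rate, for every controller that clamps its learning rate as in (2). Applied to the tail of a trajectory, the same fact decides when the error returns to zero. Appendix C discusses the scope of these results.

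## Appendix A: Additional Results

### A.1 Remark 1. The Remainder of a Gradient Step

Let $e=E(\theta)$, where $|E|\le1$, $\|\nabla E\|\le M$ and $\nabla E$ is $K$-Lipschitz. A gradient step on $\frac12E^2$ moves $\theta$ by $-\eta e\nabla E(\theta)$. By Taylor's theorem, the new error is $e-\eta\|\nabla E(\theta)\|^2e+r$ with

$$
|r|\le\tfrac12KM^2\eta^2e^2\le\tfrac12KM^2\eta^2|e|.
$$

So the remainder bounds in Axiom 3 and Theorem 2 both hold with $c_r=KM^2/2$.

### A.2 Remark 2. Local Axioms and Vector Errors

Axioms 2 and 3 are needed only for $|e|\le\max(B_0,R_*)$, because Lemma 1 keeps the trajectory in this range by induction.

The error in [10] is scalar. For a vector error, read Axiom 2 with inner products and require $\eta_{\max}\le\ell_1/\ell_2^2$. Then

$$
\|e-\eta g\|^2\le(1-2\ell_1\eta+\ell_2^2\eta^2)\|e\|^2\le(1-\ell_1\eta/2)^2\|e\|^2 .
$$

Hence (7) below, Lemma 1 and Theorem 1 hold with $\ell_1/2$ in place of $\ell_1$.

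## Appendix B: Proofs

### B.1 Proof for Lemma 1

By Axiom 2, $g(e_t,\alpha_t)=\lambda_te_t$ for some $\lambda_t\in[\ell_1,\ell_2]$. (If $e_t=0$, then $g=0$ and any such $\lambda_t$ works.) Thus $e_{t+1}=(1-\eta_t\lambda_t)e_t+w_t$, where $0\le1-\eta_t\lambda_t\le1-\ell_1\eta_t\le q$. The triangle inequality gives

$$
|e_{t+1}|-R\ \le\ (1-\ell_1\eta_t)|e_t|+\ell_1\eta_tR-R\ =\ (1-\ell_1\eta_t)\big(|e_t|-R\big). \tag{7}
$$

Take positive parts. ∎

### B.2 Proof for Theorem 1

(i) By (2) and Axioms 1 and 3, $|w_t|/(\ell_1\eta_t)\le R_*$ for all $t$. Iterating Lemma 1 gives (3). For UUB, take $C=\max(B_0,R_*)$ and any integer $T\ge1$ with $q^TB_0\le\varepsilon_B-R_*$.

(ii) Let $R>\limsup|w_t|/(\ell_1\eta_t)$. Lemma 1 applies for all large $t$, so $U_R(t)\to0$. This means $\limsup|e_t|\le R$, for every such $R$.

(iii) If $r_t+\rho_t\to0$, then $w_t\to0$, and (ii) with $\eta_t\ge\eta_{\min}$ gives $e_t\to0$. Conversely, $|w_t|=|e_{t+1}-(1-\eta_t\lambda_t)e_t|\le|e_{t+1}|+|e_t|$. So $e_t\to0$ forces $r_t+\rho_t=w_t-\delta_t\to0$. ∎

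### B.3 Proof for Proposition 1

Insert $\gamma_2|e_t||\delta_t|\le\frac{\gamma_1}{4}e_t^2+\frac{\gamma_2^2}{\gamma_1}\delta_t^2$ and $\gamma_3\eta_tG\le\frac{\gamma_1}{4}$ into (4). This gives

$$
V(t+1)\le(1-\gamma_1\eta_t)V(t)+b_t,\qquad b_t=\frac{\gamma_2^2}{\gamma_1}\eta_t\delta_t^2+\gamma_3\eta_t^2(n_t+\delta_t^2)+c|\Delta\alpha_t| .
$$

Put $p=1-\gamma_1\eta_{\min}\in[0,1)$. Whenever $b_t\le\gamma_1\eta_tR$, subtracting $R$ as in (7) yields

$$
\big(V(t+1)-R\big)_+\le p\,\big(V(t)-R\big)_+ . \tag{8}
$$

The hypotheses bound $b_t$ by a constant $b_{\max}$ that does not depend on the trajectory. With $R=b_{\max}/(\gamma_1\eta_{\min})$, iterating (8) gives $e_t^2\le2R+p^{\,t-t_0}B_0^2$. This is UUB for every $\varepsilon_B>\sqrt{2R}$.

If $\delta_t$, $n_t$ and $\Delta\alpha_t$ tend to zero, then $b_t\to0$. For every $R>0$, (8) then holds for all large $t$, so $V(t)\to0$. ∎

### B.4 Proof for Theorem 2

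Let $L=\limsup|e_t|$, which is finite by Theorem 1(i), and let $D=\limsup|\Delta\alpha_t|$. Since $\delta_t\to0$ and $c_r\eta_{\max}/\ell_1\le\frac12$, Theorem 1(ii) gives

$$
L\le\frac L2+\frac{c_\alpha D}{\ell_1\eta_{\min}},\qquad\text{so}\qquad L\le\frac{2c_\alpha D}{\ell_1\eta_{\min}}. \tag{9}
$$

As $D\le\Delta\alpha_{\max}$, we get $L<\tau$. By (6), $\Delta\alpha_t=0$ for all large $t$. Hence $D=0$, and (9) gives $L=0$. ∎

## Appendix C: Limitation

Like the theorem of [10], these results concern a model of the error dynamics. Axiom 2 is a real assumption on the learner, and we do not claim that a deep network trained with AdamW satisfies it. The bounds hold along each trajectory, so they cover bounded random disturbances but not unbounded noise. Convergence to zero is proved only under the stated conditions, because the unconditional claim is false by Example 2.
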